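\documentclass[11pt,envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb,tikz}
\usetikzlibrary{automata}
\tikzset{initial text=,every state/.style={inner sep=1pt,minimum size=16pt}}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\Spec}{\mathcal{S}}
\newcommand{\PA}{\mathcal{P}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\Disc}{\mathit{Disc}}
\newcommand{\Lang}{\mathit{Lang}}
\newcommand{\val}{\mathit{val}}
\newcommand{\lst}{\mathrm{lst}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\rej}{\mathit{rej}}
\newcommand{\flt}{\mathit{flt}}
\newcommand{\lh}{\mathsf{h}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\yes}{\mathsf{y}}
\newcommand{\no}{\mathsf{n}}

\title{Probabilistic Opacity with a Single Modal Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The disclosure of an $\omega$-regular secret in an Interval-valued Discrete
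Time Markov Chain is the supremum, over its implementations, of the
probability that an observer becomes certain of the secret. B\'erard,
Kouchnarenko, Mullins and Sassolas compute it when no edge is \emph{modal},
that is, when no edge can be switched off. We show that their result does not
extend to even one modal edge. For a fixed secret and each rational
$0<\delta<\frac12$, no algorithm separates disclosure $1$ from disclosure at
most $2\delta$ in chains whose only uncertainty is one fault, of probability in
$[0,\delta]$, that occurs at most once per run. In contrast, whether the
disclosure is zero is decidable, and EXPTIME-complete, with any number of modal
edges under two conditions: the modal edges of each state can be switched off
together, and the other edges have probabilities bounded away from zero. If
either condition may fail at a single state, separating disclosure $1$ from
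disclosure $0$ is $\Pi^0_2$-hard.
\end{abstract}

\section{Introduction}

\paragraph{Context and motivation.}
An Interval-valued Discrete Time Markov Chain (IDTMC) specifies a probabilistic
system by giving an interval for each transition probability~\cite{JL91}.
B\'erard, Kouchnarenko, Mullins and Sassolas~\cite{BKMS15} measure the security
of such a specification by its \emph{disclosure}. A run of an implementation
discloses a secret if all runs of that implementation with the same observation
are secret. The disclosure of the specification is the supremum of the
probability of this event. They prove that it cannot increase under
simulation-based refinement, and they compute it in 2EXPTIME for specifications
without \emph{modal} edges, which are edges that an implementation may omit.
They leave the modal case open, and the sequel~\cite{BKMS16} resorts to
approximation there.

A modal edge has two opposite effects. It can lead to a leak, but it also adds
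runs, which can serve as innocent explanations for other leaks. This conflict
is absent when the disclosing runs are fixed before scheduling, as
in~\cite{BCS15}. It is present in the closest earlier work, by B\'erard, Haddad
and Lefaucheux~\cite{BHL17}. They reduce from probabilistic automata to show
that maximal disclosure is undecidable for Markov Decision Processes (MDPs)
whose strategy is known to the observer. A choice between actions can be
written with intervals $[0,1]$, so undecidability for unrestricted IDTMCs is
essentially their result.

There is much room between these two results. An MDP can force a choice between
alternatives at every step, whereas a specification may contain only a few
optional edges, such as a fault that has probability at most $\delta$ and may
be absent altogether. One could hope that the algorithm of~\cite{BKMS15}
tolerates modal edges that are few, unlikely, or outside all cycles.

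\paragraph{Contribution.}
We show that it does not, even under all three restrictions together and even
approximately. Our specifications are fully specified Markov chains, except for
one state with outgoing intervals $[0,\delta]$ and $[1-\delta,1]$. The modal
edge lies on no cycle, and the secret is the occurrence of a hidden letter. On
this class, disclosure $1$ cannot be separated from disclosure at most
$2\delta$, and deciding whether the disclosure is $1$ is $\Pi^0_2$-complete
(Theorem~\ref{th:fault}).

We then show that one question remains decidable: does every implementation
have disclosure zero? Call a specification \emph{tame} if
\begin{description}
\item[(J)] at each state, the modal edges can be blocked jointly, and
\item[(U)] the probabilities of the other edges have a uniform positive lower
bound.
\end{description}
The specifications above are tame, as is every IDTMC with closed intervals and
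at most one modal edge per state. For tame specifications the question is
EXPTIME-complete, and its answer does not depend on the numerical bounds
(Theorem~\ref{th:tame}).

Neither condition can be dropped. If one of them may fail at a single state,
separating disclosure $1$ from disclosure $0$ is $\Pi^0_2$-hard
(Theorem~\ref{th:gap}). Hence no algorithm produces approximations that
converge to the disclosure of every IDTMC, however slowly. Undecidability of
zero disclosure was known for schedulers with partial
observation~\cite[Theorem~13]{BCS15}; our schedulers see the whole run.

\paragraph{Organization of the paper.}
Section~\ref{sec:models} contains the definitions and the known results that we
use. Section~\ref{sec:fault} treats a single modal edge,
Section~\ref{sec:tame} gives the decision procedure, and Section~\ref{sec:gap}
shows the need for its two hypotheses. Two auxiliary proofs are in the
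appendix.

\section{Specifications, disclosure and probabilistic automata}
\label{sec:models}

\subsection{Models}

\begin{definition}[IDTMC]
An IDTMC over an alphabet $\Sigma$ is a tuple $\Spec=(S,s_{init},T,\lambda)$
with a finite set $S$ of states, an initial state $s_{init}$, a labeling
$\lambda:S\to\Sigma$, and an interval $T(s)(t)\subseteq[0,1]$ for all
$s,t\in S$.
\end{definition}

Intervals have rational bounds, each open or closed. We write $\mu\in T(s)$ if
$\mu$ is a distribution on $S$ with $\mu(t)\in T(s)(t)$ for all $t$, and we
assume that each state has such a $\mu$. The pair $(s,t)$ is an \emph{edge} if
$\mu(t)>0$ for some $\mu\in T(s)$. An edge is \emph{mandatory} if this holds
for all $\mu\in T(s)$, and \emph{modal} otherwise. A path is mandatory if all
its edges are.

\begin{definition}[Tame specification]
An IDTMC is \emph{tame} if
\begin{description}
\item[(J)] each state $s$ has some $\mu\in T(s)$ that vanishes on all modal
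edges from $s$;
\item[(U)] there is $\eta>0$ such that $\mu(t)\geq\eta$ for all mandatory edges
$(s,t)$ and all $\mu\in T(s)$.
\end{description}
\end{definition}

A \emph{scheduler} $A$ maps each finite path $\sigma$ from $s_{init}$, with
last state $\lst(\sigma)$, to a distribution in $T(\lst(\sigma))$. It induces a
countable Markov chain $\Spec(A)$ with probability measure $\prob_A$. The
\emph{runs} of $\Spec(A)$ are the paths from $s_{init}$ in which each step has
positive probability. In particular, a finite run followed by a mandatory path
is again a run.

\subsection{Opacity}

A set $\Gamma\subseteq\Sigma$ of letters is \emph{visible}, and the others are
\emph{hidden}. We use the same words for the states that carry these letters.
The \emph{observation} $\obs(\rho)\in\Gamma^*\cup\Gamma^\omega$ of a path
$\rho=s_0s_1\cdots$ is the projection of $\lambda(s_1)\lambda(s_2)\cdots$ on
$\Gamma$. Omitting $\lambda(s_0)$ is harmless, since all runs start in the same
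state. When one path starts where another ends, we write their concatenation as
a product, and then $\obs(\sigma\rho)=\obs(\sigma)\obs(\rho)$.

The \emph{secret} is a language $\varphi\subseteq\Sigma^\omega$ given by a
deterministic parity automaton (DPA). An infinite run is secret if its sequence
of labels, or \emph{trace}, is in $\varphi$.

\begin{definition}[Disclosure~\cite{BKMS15}]
An infinite run of $\Spec(A)$ is \emph{disclosing} if all infinite runs of
$\Spec(A)$ with the same observation are secret. We write $\Disc(\Spec(A))$ for
the probability of the disclosing runs, and set
$\Disc(\Spec)=\sup_A\Disc(\Spec(A))$.
\end{definition}

The non-disclosing runs form an analytic set, so this probability is defined in
the completion of $\prob_A$. In~\cite{BKMS15}, a second supremum ranges over
all implementations in the sense of~\cite{JL91}. The two suprema are equal
(Appendix~\ref{app:impl}), so our results hold for both.

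\subsection{Probabilistic automata}

A probabilistic automaton $\PA=(Q,q_0,M_0,M_1,F)$ has an initial state $q_0$,
rational stochastic matrices $M_0,M_1$ indexed by the finite set $Q$, and final
states $F\subseteq Q$. It accepts $w=x_1\cdots x_k\in\{0,1\}^*$ with
probability $\PA(w)=\sum_{q\in F}(M_{x_1}\cdots M_{x_k})(q_0,q)$. Its
\emph{value} is $\val(\PA)=\sup_w\PA(w)$. Larger alphabets reduce to $\{0,1\}$
with the same value, by coding letters as blocks and rejecting ill-formed
words.

\begin{theorem}\label{th:pa}
\begin{enumerate}
\item \textup{\cite{GO10,Fij17}} No algorithm accepts all $\PA$ of value $1$
and rejects all $\PA$ of value at most $\frac12$.
\item \textup{\cite{CSV13}} Deciding whether $\val(\PA)=1$ is
$\Pi^0_2$-complete.
\end{enumerate}
\end{theorem}

In our reductions the input of $\PA$ is drawn at random, out of the scheduler's
control. The \emph{round module} of $\PA$ has an entry $r$ with hidden label
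$\tau$, states $(q,x)\in Q\times\{0,1\}$ with visible label $x$, and two exits
$\acc$ and $\rej$, both with visible label $\#$. From $(q,x)$ it moves to
$(q',x')$ with probability $\frac13M_{x'}(q,q')$. With the remaining
probability $\frac13$ it moves to $\acc$ if $q\in F$, and to $\rej$ otherwise.
The entry $r$ has the same outgoing transitions as $(q_0,0)$.

A round therefore emits $w\#$ with probability $3^{-|w|-1}$. Given $w$ and the
history before the round, it ends in $\acc$ with probability $\PA(w)$. In
Sections~\ref{sec:fault} and~\ref{sec:gap} the visible alphabet is
$\Gamma=\{0,1,\#,\yes,\no,\la,\lb\}$ and the hidden letters are $\tau$ and
$\lh$. A \emph{test} is a finite observation that ends with $\#$.

\section{Disclosure with one modal edge}\label{sec:fault}

A \emph{$\delta$-fault specification} is an IDTMC in which all intervals are
points, except at one state. This state has exactly two edges, with intervals
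$[0,\delta]$ and $[1-\delta,1]$. The first edge, called the \emph{fault}, lies
on no cycle.

\begin{theorem}\label{th:fault}
Let $0<\delta<\frac12$ be rational and let the secret be ``$\lh$ occurs''. On
$\delta$-fault specifications,
\begin{enumerate}
\item no algorithm separates $\Disc(\Spec)=1$ from $\Disc(\Spec)\leq2\delta$;
\item deciding whether $\Disc(\Spec)=1$ is $\Pi^0_2$-complete.
\end{enumerate}
\end{theorem}

Since $\delta$ is arbitrary, the disclosure of specifications with one modal
edge cannot be approximated within any fixed error below $\frac12$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[auto]
\node[draw,rounded corners,initial] (r) at (0,0) {round};
\node[state,label=above:$\acc$] (acc) at (2.5,0.7) {$\#$};
\node[state,label=below:$\rej$] (rej) at (2.5,-0.7) {$\#$};
\node[state] (y) at (0,1.9) {$\yes$};
\node[state] (n) at (0,-1.9) {$\no$};
\node[state,label=above:$\flt$] (f) at (4.6,0.7) {$\tau$};
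\node[state] (h1) at (6.6,0.7) {$\lh$};
\node[state] (a) at (8,0.7) {$\la$};
\node[state,label=below:$g_\no$] (g) at (4.6,-1.2) {$\no$};
\node[draw,rounded corners] (m) at (6.2,-1.2) {mimic};
\node[state] (h2) at (8,-1.2) {$\lh$};
\node[state] (b) at (9.2,-1.2) {$\lb$};
\path[->] (r) edge[dashed] (acc) edge[dashed] (rej)
 (acc) edge[swap,pos=0.75] node {$[1-\delta,1]$} (y)
 (acc) edge[very thick] node {$[0,\delta]$} (f)
 (rej) edge (n) (y) edge (r) (n) edge (r)
 (f) edge node {$1-\delta$} (h1) (f) edge node {$\delta$} (g)
 (h1) edge (a) (a) edge[loop above] (a)
 (g) edge[dashed] (m) (m) edge node {$\frac17$} (h2)
 (h2) edge (b) (b) edge[loop above] (b);
\end{tikzpicture}
\caption{The specification $\Spec_\delta$. The thick edge is the only modal
one. Solid edges without a weight have probability $1$.}
\label{fig:fault}
\end{figure}

Given $\PA$, we build the specification $\Spec_\delta$ of
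Fig.~\ref{fig:fault}, with initial state $r$. From $\rej$ it emits $\no$ and
returns to $r$. From $\acc$ it either emits $\yes$ and returns to $r$, or takes
the fault to a state $\flt$ labeled $\tau$. From $\flt$ it emits
$\lh\la^\omega$ with probability $1-\delta$, and enters the \emph{mimic} at
$g_\no$ with probability $\delta$. The mimic has one state $g_x$, labeled $x$,
for each of the six letters of $\Gamma_0=\Gamma\setminus\{\lb\}$. From $g_x$ it
moves to each of these six states with probability $\frac17$. With probability
$\frac17$ it leaves and emits $\lh\lb^\omega$.

The idea is that enabling the fault in some round lets the mimic imitate every
run that was rejected in that round. The scheduler knows the state of $\PA$,
but it can keep this loss small only by waiting for a word that is rarely
rejected.

\begin{proposition}\label{prop:formula}
Let $v=\val(\PA)$. If $v=0$ then $\Disc(\Spec_\delta)=0$. Otherwise
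\[
\Disc(\Spec_\delta)=\delta+(1-\delta)\,\frac{\delta v}{1-v+\delta v}.
\]
\end{proposition}

\begin{proof}
If $v=0$, then $\acc$ is unreachable and no run is secret. Let $v>0$ and fix a
scheduler $A$. A test $o$ is \emph{open} if $A$ gives the fault positive
probability after some run with observation $o$. A test is \emph{clean} if it
has no prefix $o'\no$ with $o'$ open. There are four kinds of infinite runs.
\begin{itemize}
\item Runs without a fault are not secret. They emit neither $\la$ nor $\lb$.
\item Runs that stay in the mimic are not secret and have total probability
$0$. Their observations are exactly the words of $o\,\no\,\Gamma_0^\omega$ with
$o$ open.
\item Runs that leave the mimic are secret. Only they emit $\lb$, so they are
disclosing.
\item The other runs take the fault after some test $o$, have observation
$o\,\la^\omega$, and are secret. By the first two items, they are disclosing if
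and only if $o$ is clean.
\end{itemize}
Let $p$ be the probability that the fault is taken after a clean test. Then
\begin{equation}\label{eq:disc}
\Disc(\Spec_\delta(A))=\delta\,\prob_A(\text{the fault is taken})+(1-\delta)\,p .
\end{equation}

For a clean open test $o$, let $m(o)$ be the probability of reaching
$\{\acc,\rej\}$ with observation $o$, and let $m$ be the sum of these numbers.
Consider the events ``the fault is taken after $o$'' and ``$\rej$ is reached
with observation $o$''. The first has probability at most $\delta v\,m(o)$, and
the second at least $(1-v)\,m(o)$. As $o$ ranges over the clean open tests, all
these events are pairwise disjoint: no round follows a fault, and no clean test
follows a rejection at an open test. Hence, if $v<1$, we have $p\leq\delta vm$
and $p+(1-v)m\leq1$, which give
\[
p\leq\frac{\delta v}{1-v+\delta v}.
\]
This bound is trivial for $v=1$. With~\eqref{eq:disc} it proves one inequality.

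Conversely, fix $w$ with $\alpha=\PA(w)>0$. Give the fault probability $\delta$
in the rounds that emit $w\#$, and $0$ in all others. Each such round ends in a
fault with probability $\delta\alpha$, and in a rejection with probability
$1-\alpha$. The fault is thus taken almost surely. With probability
$\delta\alpha/(1-\alpha+\delta\alpha)$ it precedes all rejections of $w$, and
then it follows a clean test. Let $\alpha$ tend to $v$. \qed
\end{proof}

\begin{proposition}\label{prop:below}
Given a $\delta$-fault specification $\Spec$ with $\delta<1$ and a secret, one
can enumerate rationals whose supremum is $\Disc(\Spec)$.
\end{proposition}

\begin{proof}
For a scheduler $A$, let $A_k$ agree with $A$ for $k$ steps and block the fault
afterwards. Every run of $\Spec(A_k)$ is a run of $\Spec(A)$. So a run of
$\Spec(A_k)$ that is disclosing for $A$ is also disclosing for $A_k$.

Let $E_k$ be the event that the fault is not taken after step $k$. The
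inequality $\prob_A(Y\cap E_k)\leq\prob_{A_k}(Y)$ holds when $Y$ is a cone,
hence for all Borel and co-analytic $Y$. The fault is taken at most once, so
$\prob_A(E_k)\to1$. It follows that
$\liminf_k\Disc(\Spec(A_k))\geq\Disc(\Spec(A))$.

The scheduler $A_k$ is described by finitely many fault probabilities. Replace
the nonzero ones by nearby rationals in $]0,\delta]$. This preserves the set of
runs and changes the disclosure arbitrarily little. The result is a finite
rational Markov chain, whose disclosure is a computable rational~\cite{BKMS15}.
It suffices to enumerate these chains. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:fault}]
By Proposition~\ref{prop:formula}, $\Disc(\Spec_\delta)=1$ if and only if
$v=1$, and $\Disc(\Spec_\delta)\leq2\delta$ if $v\leq\frac12$. Both lower
bounds follow from Theorem~\ref{th:pa}. Proposition~\ref{prop:below} gives
membership in $\Pi^0_2$. \qed
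\end{proof}

\section{Deciding zero disclosure for tame specifications}\label{sec:tame}

\begin{theorem}\label{th:tame}
Given a tame IDTMC $\Spec$, a visible alphabet and a DPA for the secret,
deciding whether $\Disc(\Spec)=0$ is EXPTIME-complete. The answer depends on
the intervals only through the sets of modal and mandatory edges.
\end{theorem}

We characterize positive disclosure by a finite certificate. The non-secret
runs that branch off during an initial segment can be tracked by an automaton.
The difficulty lies with the infinitely many that branch off later. We show
that they are governed by an inclusion between regular languages.

\medskip\noindent\textbf{Notations.}
We replace $\Spec$ by its product with the DPA, which preserves tameness and
disclosure. Each state now has a color. An infinite path, from any state, is
secret if the least color that it sees infinitely often is even.

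Every set of edges from $s$ that contains the mandatory ones is the support of
some $\mu\in T(s)$. To see this, let $\mu_0$ be given by (J), let $(s,t)$ be
modal, and choose $\mu\in T(s)$ with $\mu(t)>0$. Some $t'$ has
$\mu(t')<\mu_0(t')$. Moving a little mass of $\mu_0$ from $t'$ to $t$ stays in
$T(s)$ and adds exactly $t$ to the support. Averages of such distributions give
the other supports.

\subsection{Decoys}

A \emph{decoy} is a set $D$ of states whose least color is odd, and whose
internal mandatory edges form a strongly connected graph on $D$ with at least
one edge. We write $\Lang(D)$ for the set of observations of the finite
mandatory paths in $D$, including the empty word.

The next lemma concerns a path that keeps returning to a decoy. If the decoy
can imitate each finite piece of the path, it can also imitate an infinite
suffix, starting from a state where the path itself is. The proof adapts
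B\"uchi's Ramsey argument~\cite{Buc62}.

\begin{lemma}\label{lem:decoy}
Each decoy $D$ contains a mandatory cycle $\pi$ with the following property.
Let $\rho$ be an infinite path of $\Spec$ that traverses $\pi\pi$ infinitely
often, such that all finite factors of $\obs(\rho)$ are in $\Lang(D)$. Then
some suffix of $\rho$ has the same first state and the same observation as a
non-secret infinite mandatory path.
\end{lemma}

\begin{proof}
Let $d_*\in D$ have least color. If $D$ has no visible state, let $\pi$ be a
mandatory cycle in $D$ through $d_*$. Then $\obs(\rho)$ is empty and
$\pi^\omega$ is the required path.

Otherwise, for $x\in\Gamma^+$ let $R_x$ be the set of pairs of states joined by
a mandatory path in $D$ with observation $x$. Let $R'_x$ be the set of pairs
joined by such a path that visits $d_*$. The map $\psi(x)=(R_x,R'_x)$ is a
morphism onto a finite semigroup, with product
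\[
(R_1,R'_1)(R_2,R'_2)=(R_1R_2,\ R'_1R_2\cup R_1R'_2).
\]
Call $\psi(x)$ \emph{nonzero} if $x\in\Lang(D)$, that is, if
$R_x\neq\emptyset$. The powers of a cycle through a visible state give a
nonzero idempotent. Idempotents are partially ordered by setting $f\leq e$ when
$f=efe$. Choose a minimal nonzero idempotent $e=\psi(z)$.

The relation $R_z$ is nonempty and $R_zR_z=R_z$. It is thus transitive and has
arbitrarily long chains, so it contains a pair $(d,d)$. Let $\pi$ be a
mandatory cycle in $D$ at $d$ with observation $z$.

We claim that $(d,d)\in R'_z$. Take a mandatory cycle $\gamma$ in $D$ at $d$
through $d_*$, and let $f$ be the idempotent power of
$\psi(\obs(\pi\gamma\pi))$. Both relations of $f$ contain $(d,d)$, and $f=efe$.
Minimality gives $f=e$, which proves the claim.

Now cut $\rho$ in the middle of infinitely many disjoint occurrences of
$\pi\pi$. At each cut, $\rho$ is in state $d$. The segment between any two cuts
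begins and ends with $\pi$, so the image $g$ of its observation satisfies
$g=ege$. By hypothesis $g$ is nonzero. By Ramsey's theorem there is an infinite
set of cuts such that all segments between two of them have the same image.
This image is idempotent, hence equal to $e$.

By the claim, each segment between consecutive selected cuts has the same
observation as a mandatory cycle in $D$ at $d$ through $d_*$. The concatenation
of these cycles is the required path. \qed
\end{proof}

\subsection{Certificates of positive disclosure}

Let $\sigma$ be a finite path from $s_{init}$. Consider the finite paths that
consist of a prefix of $\sigma$ followed by a possibly empty mandatory path,
and that have observation $\obs(\sigma)$. Let $B(\sigma)$ be the set of their
last states. For $B\subseteq S$, let $L(B)$ be the set of observations of the
non-secret infinite mandatory paths that start in $B$.

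The infinite and the finite words of $L(B)$ are recognized by a
nondeterministic B\"uchi automaton and a nondeterministic finite automaton,
both of polynomial size. We determinize them~\cite{Pit07} and run them in
parallel. This gives a deterministic automaton over $\Gamma$ with an
exponential state set $Z$ and an initial state $z_0$.

Let $G_B$ be the product graph on $S\times Z$, in which the second component is
updated whenever a visible state is entered. Its edges inherit their status,
and its states their colors, from $\Spec$. We add a second coloring. If $s$ is
visible, $(s,z)$ gets the color of $z$ in the parity automaton for
$\Gamma^\omega\setminus L(B)$. If $s$ is hidden, it gets a color larger than
all these, which is even exactly when the finite automaton rejects in $z$. An
infinite path from a state $(s,z_0)$ then satisfies the second parity condition
if and only if its observation is not in $L(B)$.

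An \emph{end component} of $G_B$ is a nonempty strongly connected set $C$ of
states that is closed under mandatory edges (compare~\cite{CY95}). We write
$\Lang(C)$ for the set of observations of all finite paths in $C$, with modal
edges allowed.

\begin{definition}[Certificate]
A certificate consists of a finite path $\sigma$ from $s_{init}$, a set
$X\subseteq S$ closed under mandatory edges, and an end component
$C\subseteq X\times Z$ of $G_{B(\sigma)}$, such that:
\begin{enumerate}
\item some path inside $X\times Z$ leads from $(\lst(\sigma),z_0)$ to $C$;
\item both colorings have an even minimum on $C$;
\item $\Lang(C)\not\subseteq\Lang(D)$ for every decoy $D\subseteq X$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:cert}
A tame IDTMC has positive disclosure if and only if it has a certificate.
\end{proposition}

\begin{proof}
Suppose that $\Disc(\Spec(A))>0$. By (U), a mandatory path of length $k$ from
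the current state is followed with conditional probability at least $\eta^k$.
So almost every run is \emph{fair}: if it visits a state infinitely often, it
traverses each finite mandatory path from that state infinitely often. For the
same reason, and since there are countably many $\sigma$, almost every run has
the following property as well. For each of its prefixes $\sigma$, the rest of
the run lifts to a fair path of $G_{B(\sigma)}$ from $(\lst(\sigma),z_0)$.

Choose a disclosing run with both properties. Let $X$ be the set of states that
it visits infinitely often, and write the run as $\sigma\rho$ with $\rho$
inside $X$. Let $C$ be the set of states that the lift of $\rho$ visits
infinitely often. By fairness, $X$ and $C$ are closed under mandatory edges. So
$C$ is an end component, and condition~1 holds.

The run is secret. Moreover $\obs(\rho)\notin L(B(\sigma))$, since otherwise a
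non-secret run of $\Spec(A)$ would have observation $\obs(\sigma\rho)$. This
gives condition~2.

Suppose that $\Lang(C)\subseteq\Lang(D)$ for some decoy $D\subseteq X$. By
fairness, Lemma~\ref{lem:decoy} applies to a suffix of $\rho$ whose lift stays
in $C$. We can therefore replace a suffix of $\sigma\rho$ by a non-secret
mandatory path with the same observation. The result is a run of $\Spec(A)$,
although $\sigma\rho$ is disclosing. This contradiction proves condition~3.

\smallskip
Conversely, take a certificate, and let $\sigma'$ be the projection on $S$ of
the path in condition~1. Define a scheduler $A_0$ as follows. Along
$\sigma\sigma'$, its support consists of the mandatory edges and the next edge
of $\sigma\sigma'$. After a deviation from $\sigma\sigma'$, it blocks all modal
edges. After $\sigma\sigma'$, it tracks the state of $G_{B(\sigma)}$. At each
state of $C$ it uses a fixed distribution whose support is the set of edges
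that stay in $C$.

This last phase is a finite irreducible Markov chain. Hence, with positive
probability, the run follows $\sigma\sigma'$ and then traverses every finite
path of $C$ infinitely often. By inner regularity, this event contains a
\emph{closed} set $K$ of runs with $\prob_{A_0}(K)>0$. All runs of $K$ are
secret, by condition~2.

Let $A$ agree with $A_0$ on the prefixes of runs of $K$ and block all modal
edges elsewhere. Since $K$ is closed, $\prob_A(K)=\prob_{A_0}(K)$, and every
infinite run of $\Spec(A)$ outside $K$ eventually uses only mandatory edges. We
show that each run $\sigma\rho\in K$ is disclosing for $A$. Suppose that $\xi$
is a non-secret run of $\Spec(A)$ with the same observation. Then
$\xi\notin K$, and there are two cases.
\begin{itemize}
\item \emph{$\sigma$ is not a prefix of $\xi$.} Then $\xi$ is mandatory after
its longest common prefix with $\sigma$. Extend this common prefix to a prefix
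of $\xi$ with observation $\obs(\sigma)$. Its last state is in $B(\sigma)$, so
$\obs(\rho)\in L(B(\sigma))$. This contradicts condition~2.
\item \emph{$\sigma$ is a prefix of $\xi$.} Then $\xi$ stays in $X$ after
$\sigma$, and the states that it visits infinitely often form a decoy
$D\subseteq X$. Condition~3 gives a word $x\in\Lang(C)\setminus\Lang(D)$, which
is nonempty. It occurs infinitely often in $\obs(\sigma\rho)$, but only
finitely often in $\obs(\xi)$. This is again a contradiction.
\end{itemize}
Hence $\Disc(\Spec(A))\geq\prob_A(K)>0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:tame}]
Certificates do not refer to numerical bounds, which gives the second
statement. The modal and mandatory edges are found by testing linear
constraints. We show how to search for a certificate in exponential time.

The conditions depend on $\sigma$ only through the pair
$(\lst(\sigma),B(\sigma))$. Let $\mathit{cl}$ denote closure under mandatory
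edges that enter hidden states. Initially $B=\mathit{cl}(\{s_{init}\})$. When
$\sigma$ is extended to a hidden state $t$, the set $B$ becomes
$B\cup\mathit{cl}(\{t\})$. When $t$ is visible, it becomes
$\mathit{cl}(\{t\}\cup B')$, where $B'$ is the set of mandatory successors of
$B$ labeled $\lambda(t)$. So the possible pairs can be listed in exponential
time.

Enumerate these pairs, the sets $X$, and the pairs $(i,j)$ of even colors. Keep
the states of $G_B$ that are reachable as in condition~1 and whose two colors
are at least $i$ and $j$. Compute the maximal end components among them, by
repeatedly deleting the states with a mandatory edge that leaves their strongly
connected component.

If a certificate has minima $i$ and $j$ on $C$, the maximal end component
containing $C$ has the same minima, and its language contains $\Lang(C)$. So it
suffices to test conditions~2 and~3 on maximal end components. There are at
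most $2^{|S|}$ decoys $D$, and each inclusion is tested by a subset
construction on $D$. The total time is exponential. Hardness is proved in
Appendix~\ref{app:hard}. \qed
\end{proof}

\section{Necessity of the two conditions}\label{sec:gap}

\begin{theorem}\label{th:gap}
Let the secret be ``$\lh$ occurs infinitely often''. From a probabilistic
automaton $\PA$ one can compute two IDTMCs:
\begin{itemize}
\item $\Spec_U$, which has exactly one modal edge, satisfies \textup{(J)}, and
satisfies \textup{(U)} except at one state;
\item $\Spec_J$, whose intervals are all points except for two intervals
$[0,1]$ leaving one state, so that \textup{(U)} holds and \textup{(J)} fails
only at that state.
\end{itemize}
Both have disclosure $1$ if $\val(\PA)=1$, and disclosure $0$ otherwise. In
each of these two classes, separating disclosure $1$ from disclosure $0$ is
therefore $\Pi^0_2$-hard.
\end{theorem}

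Both constructions force a disclosing run to pass infinitely many tests. This
is possible only with summable error probabilities, an idea that comes from
probabilistic B\"uchi automata~\cite{BGB12}. In this section the mimic has a
state $g_x$ for every $x\in\Gamma$, moves uniformly among these states, and has
no exit. A run that enters it is not secret.

\paragraph{The specification $\Spec_U$.}
Take Fig.~\ref{fig:fault} with $\delta=\frac12$ and the new mimic. Give both
edges leaving $\flt$ the interval $]0,1[$. After emitting $\lh\la$, return to
$r$ instead of looping.

\paragraph{The specification $\Spec_J$.}
Besides the mimic, it has two parts. The \emph{main part} is the round module.
It emits $\yes\lh$ after $\acc$ and $\no\lh$ after $\rej$, and then returns to
$r$.

The \emph{betting part} starts in the initial state $r'$, labeled $\tau$. It
emits uniform letters of $\{0,1,\#\}$ until it reaches its only state labeled
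$\#$. This state has two edges with interval $[0,1]$, to a state
$\mathit{pass}$ labeled $\tau$ and to a state $\mathit{bet}$ labeled $\lh$. Two
further states $Y$ and $N$ are labeled $\yes$ and $\no$. The remaining edges
all have probability $\frac12$:
\[
\mathit{pass}\to Y,\,N;\qquad \mathit{bet}\to Y,\,g_\no;\qquad
Y\to r,\,r';\qquad N\to r,\,r'.
\]
A passage through the betting part also counts as a round.

\begin{proof}[of Theorem~\ref{th:gap}]
Let $v=\val(\PA)$. Assume first that $v<1$, and fix a scheduler. A disclosing
run is secret, so it avoids the mimic and completes infinitely many rounds. We
define a set of \emph{marked} tests with the following property:
\begin{quote}
$(*)$ the observation of a disclosing run has infinitely many marked prefixes,
and none of them is followed by $\no$.
\end{quote}

In $\Spec_U$, mark the open tests, as defined in the proof of
Proposition~\ref{prop:formula}. A secret run takes the modal edge infinitely
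often, each time after an open test. The edge from $\flt$ to $g_\no$ is
mandatory. So for open $o$, every word of $o\,\no\,\Gamma^\omega$ is the
observation of a non-secret run. This proves $(*)$.

In $\Spec_J$, associate with each $x\in(\{0,1\}^*\#\{\yes,\no\})^\omega$ a run
with observation $x$, its \emph{shadow}. The shadow never enters the main part.
It goes to $\mathit{pass}$ whenever the scheduler gives that edge positive
probability, and to $\mathit{bet}$ otherwise. If a bet is followed by $\no$ in
$x$, it continues in the mimic. Mark the tests after which the shadow bets;
this depends only on the test, and not on the rest of $x$. If $x$ is the
observation of a disclosing run, its shadow is secret. The shadow then bets
infinitely often and avoids the mimic, which proves $(*)$.

In either specification, consider a round that starts outside the mimic.
Condition on the history before it and on the word $w\#$ that it emits. These
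data determine whether the test is marked. The next visible letter is $\no$
with conditional probability at least $\theta=\min(1-v,\frac12)>0$. So the
probability of meeting $k$ marked tests outside the mimic, none of the first
$k$ being followed by $\no$, is at most $(1-\theta)^k$. By $(*)$, the
disclosure is $0$.

\smallskip
Assume now that $v=1$, and let $0<\varepsilon<\frac12$. Choose $\ell$ with
$2^{-\ell}\leq\varepsilon$, and words $w_1,w_2,\dots$ with
$\PA(w_k)\geq1-\varepsilon2^{-k}$. The $k$-th \emph{trial} is the first round
that follows all earlier trials, has index greater than $\ell+k$, and emits
$w_k\#$. Trials are determined by the observation.

In $\Spec_U$, the scheduler gives the modal edge probability $\frac12$ in
trials and $0$ elsewhere. In the $k$-th trial it gives the edge from $\flt$ to
$g_\no$ probability $\varepsilon2^{-k}$. In $\Spec_J$, it bets in trials and
passes elsewhere. In both cases the mimic can be entered only at a trial that
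is followed by $\no$.

The probability that the $k$-th trial starts outside the mimic and is followed
by $\no$ is at most $2\varepsilon2^{-k}$. Indeed, a rejection by $\PA$
contributes at most $\varepsilon2^{-k}$. In $\Spec_U$ the only other cause is
the edge to $g_\no$. In $\Spec_J$ the only other cause requires the run to be
still in the betting part after $\ell+k$ rounds, which has probability at most
$2^{-\ell-k}$.

So with probability at least $1-2\varepsilon$, no trial is followed by $\no$.
Almost all such runs have infinitely many trials and, in $\Spec_U$, emit $\la$
infinitely often. Any run with the same observation as one of these avoids the
mimic. It is then secret: in $\Spec_U$ it emits $\lh$ before each $\la$, and in
$\Spec_J$ it emits $\lh$ at each trial. The disclosure is therefore at least
$1-2\varepsilon$, for every $\varepsilon$. Hardness follows from
Theorem~\ref{th:pa}. \qed
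\end{proof}

\begin{corollary}
In each class of Theorem~\ref{th:gap}, there is no computable map
$(\Spec,k)\mapsto a_k(\Spec)\in\mathbb{Q}$ such that
$\lim_k a_k(\Spec)=\Disc(\Spec)$ for all $\Spec$.
\end{corollary}

\begin{proof}
Otherwise $\val(\PA)=1$ would be equivalent to
$\exists j\,\forall k\geq j:\ a_k(\Spec)>\frac12$, for the specification
$\Spec$ built from $\PA$. A $\Pi^0_2$-complete set would then be in
$\Sigma^0_2$. \qed
\end{proof}

\section{Conclusion}

The absence of modal edges in~\cite{BKMS15} cannot be replaced by a positive
bound on their number, on their probability, or on how often a run takes them.
One unlikely fault, taken at most once, already makes the disclosure
inapproximable. Zero disclosure can still be decided for tame specifications,
and this fails as soon as either condition is lifted at one state.

Two questions are left open here. We give no upper bound that matches
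Theorem~\ref{th:gap} for arbitrary IDTMCs. We also do not know whether
Proposition~\ref{prop:below} extends to all tame specifications.

\begin{thebibliography}{99}

\bibitem{JL91}
Jonsson, B., Larsen, K.G.: Specification and refinement of probabilistic
processes. In: LICS (1991) 266--277

\bibitem{BKMS15}
B\'erard, B., Kouchnarenko, O., Mullins, J., Sassolas, M.: Probabilistic
opacity in refinement-based modeling. arXiv:1510.04316 (2015)

\bibitem{BKMS16}
B\'erard, B., Kouchnarenko, O., Mullins, J., Sassolas, M.: Opacity for linear
constraint Markov chains. Research report hal-01384153 (2016)

\bibitem{BCS15}
B\'erard, B., Chatterjee, K., Sznajder, N.: Probabilistic opacity for Markov
decision processes. Inf. Process. Lett. \textbf{115}(1) (2015) 52--59.
Theorem numbers refer to arXiv:1407.4225

\bibitem{BHL17}
B\'erard, B., Haddad, S., Lefaucheux, E.: Probabilistic disclosure:
maximisation vs.\ minimisation. In: FSTTCS 2017. Volume 93 of LIPIcs (2018)
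13:1--13:14

\bibitem{GO10}
Gimbert, H., Oualhadj, Y.: Probabilistic automata on finite words: decidable
and undecidable problems. In: ICALP (2010)

\bibitem{Fij17}
Fijalkow, N.: Undecidability results for probabilistic automata. ACM SIGLOG
News \textbf{4}(4) (2017)

\bibitem{CSV13}
Chadha, R., Sistla, A.P., Viswanathan, M.: Probabilistic automata with isolated
cut-points. In: MFCS (2013)

\bibitem{Buc62}
B\"uchi, J.R.: On a decision method in restricted second order arithmetic. In:
Logic, Methodology and Philosophy of Science, Stanford University Press (1962)

\bibitem{Pit07}
Piterman, N.: From nondeterministic B\"uchi and Streett automata to
deterministic parity automata. Logical Methods in Computer Science
\textbf{3}(3) (2007)

\bibitem{CY95}
Courcoubetis, C., Yannakakis, M.: The complexity of probabilistic verification.
Journal of the ACM \textbf{42}(4) (1995) 857--907

\bibitem{BGB12}
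Baier, C., Gr\"o{\ss}er, M., Bertrand, N.: Probabilistic $\omega$-automata.
Journal of the ACM \textbf{59}(1) (2012)

\bibitem{BD08}
Berwanger, D., Doyen, L.: On the power of imperfect information. In: FSTTCS
(2008)

\end{thebibliography}

\appendix

\section{Implementations and schedulers}\label{app:impl}

An \emph{implementation} of $\Spec$ is a countable, finitely branching, labeled
Markov chain that is related to $\Spec$ as follows~\cite{JL91,BKMS15}. There is
a label-preserving relation between their states that contains the pair of
initial states. Each related pair $(q,s)$ has a distribution on related pairs
whose first marginal is the transition law of $q$, and whose second marginal is
in $T(s)$. Every $\Spec(A)$ is an implementation~\cite{BKMS15}. In the other
direction we use a standard averaging argument.

\begin{proposition}
Every implementation of $\Spec$ has the same disclosure as some $\Spec(A)$.
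\end{proposition}

\begin{proof}
The distributions above define a finitely branching Markov chain $(q_k,s_k)_k$
on related pairs. Let $A(s_0\cdots s_k)$ be the conditional law of $s_{k+1}$
given $s_0\cdots s_k$. On histories of probability $0$, choose any allowed
distribution. The conditional law is a finite convex combination of elements of
$T(s_k)$, so $A$ is a scheduler.

The implementation and $\Spec(A)$ induce the same measure on traces. By
K\H{o}nig's lemma, an infinite word is a trace of a finitely branching chain if
and only if all its prefixes have positive probability. So the two chains also
have the same set of traces, and hence the same disclosure. \qed
\end{proof}

\section{Hardness in Theorem~\ref{th:tame}}\label{app:hard}

Safety games with imperfect information are EXPTIME-hard~\cite{BD08}. In such a
game a player repeatedly chooses an action in $\mathit{Act}$ and receives an
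observation in $\mathit{Obs}$. She wins if no play consistent with this
sequence reaches a bad state. Let
$W\subseteq(\mathit{Act}\cdot\mathit{Obs})^+$ be the set of sequences
consistent with a play that ends in a bad state. The arena gives a
nondeterministic automaton of polynomial size for $W$. We may assume that the
initial state is not bad and that $W\neq\emptyset$. The player wins exactly
when she can avoid all prefixes in $W$ against arbitrary replies from
$\mathit{Obs}$.

Let $\Gamma=\mathit{Act}\uplus\mathit{Obs}\uplus\{\#\}$. The secret says that
the hidden letter $\lh$ does not occur and that the observation is infinite.
From a hidden initial state, the IDTMC enters one of two parts, each with
probability $\frac12$.

The first part starts in a state labeled $\#$, which leads to a state $u$
labeled $\tau$. This state has a self-loop with interval $[\frac12,1]$ and, for
each action, an edge with interval $[0,\frac12]$ to a state labeled by that
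action. Each action state moves uniformly to the state labeled $\#$ or to one
of $|\mathit{Obs}|$ states labeled by the observations. These states return to
$u$.

The second part is a fully specified chain. It follows a trimmed state-labeled
automaton for $\Gamma^*\#W$, whose final states have an extra edge to a state
labeled $\lh$. All its choices are uniform, and after $\lh$ it emits uniform
visible letters forever. It reaches $\lh$ almost surely, and the observations
of its non-secret runs are exactly the words of $\Gamma^*\#W\Gamma^\omega$.

This IDTMC is tame. Up to a null set, its disclosing runs are the runs of the
first part whose observation is infinite and has no factor in $\#W$.

If the player wins, let the scheduler restart her strategy after each $\#$ and
give probability $\frac12$ to the action that she chooses. The disclosure is
then $\frac12$.

Otherwise, by determinacy and K\H{o}nig's lemma, her opponent can force a
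prefix in $W$ within some number $k$ of replies. Whatever the scheduler does
after a $\#$, the conditional probability of reaching the next $\#$ without
such a prefix is at most $1-(|\mathit{Obs}|+1)^{-k}$. Almost every run of the
first part with an infinite observation contains infinitely many $\#$. Hence
the disclosure is $0$. \qed

\end{document}
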